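# A second-moment proof of the consistency of data-based histograms with rectangular cells

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Chen and Rubin that a data-based histogram with axis-parallel rectangular cells is consistent in expected $L_1$ distance when the cells shrink and are not too numerous. The only estimate made about the sample is the variance of a count. One argument serves in every dimension $d$. It needs only pairwise independent observations with a common density, and it allows $o_p(n/(\log n)^{d-1})$ cells to meet a compact set.

AMS Subject classification: Primary 62G07, Secondary 62G20

Key Words: histogram, data-based partition, consistency, dyadic rectangles

---

This note shows that the main theorem of Chen and Rubin [2] follows from the variance of a count and the Cauchy–Schwarz inequality.

Let $X_1,X_2,\ldots$ be observations in $\mathbb R^d$ with common distribution $\mu$ and density $f$. Write $\mu_n$ for the empirical measure of $X_1,\ldots,X_n$ and $\lambda$ for Lebesgue measure. As in [2], rectangles have sides parallel to the axes: a rectangle is a product of $d$ intervals of any kind. Let $\pi_n$ be a finite or countable partition of $\mathbb R^d$ into rectangles, called cells. It may depend on the data in any way that leaves the quantities below measurable. For $x$ in the cell $R$, the histogram estimator is

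$$f_n(x)=\begin{cases}\mu_n(R)/\lambda(R)&\text{if }0<\lambda(R)<\infty,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

The difficulty is that the same data choose the cells and fill them. Chen and Rubin treat $d=1$ by an inequality of Chen, Davis and Rubin [1] for the worst partition, and $d>1$ by weak convergence of the empirical process. Almost sure convergence was later studied by Chen and Zhao [3] and by Zhao, Krishnaiah and Chen [8]. The simplest earlier approach known to us is that of Lugosi and Nobel [5]. They count the ways in which the admissible partitions can split a sample and apply the Vapnik–Chervonenkis inequality, which in turn rests on symmetrization and an exponential bound. The usual count for rectangles allows $o(n/\log n)$ cells, and a separate count on the line allows $o(n)$.

The proof below uses none of these tools. We fill the cells from inside with tiles taken from a few fixed grids, and compute variances for the tiles. The closest precedent is the "oblivious covering" of Diakonikolas, Kane and Peebles [4]. In a testing problem, they also replace an unknown rectangular partition by polylogarithmically many fixed grids and pass from $\ell_1$ to $\ell_2$. Our grids consist of the dyadic rectangles of one given volume, a family familiar from Roth [6]. Keeping the volume fixed avoids the loss of a logarithm when $d=1$. The reduction to one-sided errors is Scheffé's [7], and the approximation of $f$ by a continuous function is standard.

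To state the result, put

$$B_n(\delta)=\text{the union of the cells of }\pi_n\text{ with diameter greater than }\delta,\tag{2}$$

$$s(n,K)=\text{the number of cells of }\pi_n\text{ that meet }K.\tag{3}$$

**Theorem 1:**

*Let the observations be pairwise independent with common density $f$, and let the cells be rectangles. Then*

$$E\int|f_n-f|\,d\lambda\longrightarrow0\quad\text{as }n\to\infty,\tag{4}$$

*provided that for every $\varepsilon>0$ there is a compact set $K$ with $\mu(\mathbb R^d\setminus K)\le\varepsilon$ for which*

(A) *$E\,\mu(K\cap B_n(\delta))\to0$ for every $\delta>0$, and*

(B) *$s(n,K)=o_p\big(n/(\log n)^{d-1}\big)$.*

This contains Theorem 1 of [2]. There the observations are i.i.d., $K$ satisfies the same bound on $\mu(\mathbb R^d\setminus K)$, and for each $x\in K$ the diameter of the cell containing $x$ tends to zero almost surely. By Fubini's theorem and bounded convergence,

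$$E\,\mu(K\cap B_n(\delta))=\int_K P\big(x\in B_n(\delta)\big)\,\mu(dx)\longrightarrow0,$$

which is (A). The number of cells is assumed there to be $o_p(n)$ if $d=1$ and $O_p(n^{1/2})$ if $d>1$. The first assumption is exactly (B), and the second is stronger than (B).

The idea is as follows. A histogram has mass at most one, so it is enough to show that it is seldom too low. We may therefore discard a thin rim of each cell, whatever observations lie in it, and keep a union of tiles. The data decide which tiles are kept, but this choice no longer matters once we sum the squared errors over all tiles.

For an integer $m\ge0$, an *$m$-tile* is a rectangle

$$\prod_{i=1}^d\big[k_i2^{-j_i},(k_i+1)2^{-j_i}\big),\qquad k_i,j_i\in\mathbb Z,\quad j_i\ge0,\quad j_1+\cdots+j_d=m.$$

Every $m$-tile has volume $2^{-m}$. Those with a given $(j_1,\ldots,j_d)$ form a partition of $\mathbb R^d$, which we call a *grid*. There are at most $(m+1)^{d-1}$ grids. Lemma 1 supplies the geometry of the proof and Lemma 2 the probability.

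**Lemma 1:**

*Let $0<\eta<1$ and $c=(4d/\eta)^d$. Every rectangle $R$ with sides at most $1$ contains a union $R'$ of disjoint $m$-tiles, possibly empty, such that*

$$\lambda(R\setminus R')\le\eta\lambda(R)+c\,2^{-m}.\tag{5}$$

Proof: If $\lambda(R)\le c2^{-m}$, take $R'$ empty. Otherwise let $\ell_1,\ldots,\ell_d$ be the side lengths of $R$, and define positive integers $j_i$ by

$$\frac{\eta\ell_i}{4d}<2^{-j_i}\le\frac{\eta\ell_i}{2d}.$$

Multiplying the left inequalities gives $2^{-\sum j_i}>\lambda(R)/c>2^{-m}$, so $\sum j_i<m$. Increase $j_1$ until the sum is $m$. The right inequalities remain true. Let $R'$ be the union of the tiles of this grid that lie in $R$. From the $i$th side we lose at most one grid interval at each end, hence a length at most $\eta\ell_i/d$. Thus $\lambda(R')\ge(1-\eta/d)^d\lambda(R)\ge(1-\eta)\lambda(R)$. q.e.d.

**Lemma 2:**

*For $0<V<\infty$, let*

$$W=\sup_{\mathcal F}\sum_{T\in\mathcal F}\big(\mu(T)-\mu_n(T)\big)^+,$$

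*where $\mathcal F$ ranges over the families of disjoint $m$-tiles of total volume at most $V$. If the observations are pairwise independent, then*

$$EW^2\le V\,2^m(m+1)^{d-1}/n.\tag{6}$$

Proof: Each family has at most $V2^m$ members. By the Cauchy–Schwarz inequality,

$$W^2\le V2^m\sum_{\text{all }m\text{-tiles }T}\big(\mu(T)-\mu_n(T)\big)^2.$$

The term indexed by $T$ has expectation $\operatorname{var}\mu_n(T)\le\mu(T)/n$, and the numbers $\mu(T)$ add up to $1$ over each grid. q.e.d.

**Proof of Theorem 1:**

Since $\int f_n\le1=\int f$,

$$\int|f_n-f|=2\int(f-f_n)^++\int(f_n-f)\le2\int(f-f_n)^+.\tag{7}$$

Fix $\varepsilon\in(0,1)$ and the corresponding $K$, and let $V$ be the volume of the closed $1$-neighborhood of $K$. Choose a continuous $g\ge0$ of compact support with $\int|f-g|\le\varepsilon$, and put $M=\max g$. Next fix $\eta\in(0,1)$, and choose $\delta\in(0,1]$ so that $|g(x)-g(y)|\le\eta$ whenever $|x-y|\le\delta$. For now $m$ is arbitrary.

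Call a cell *good* if it meets $K$ and has diameter at most $\delta$. Let $R$ be good, let $R'$ be given by Lemma 1, and put $a=\inf_Rg$. On $R$ we have $f\le|f-g|+\eta+a$, so by (1)

$$\int_R(f-f_n)^+\le\int_R|f-g|+\eta\lambda(R)+\big(a\lambda(R)-\mu_n(R)\big)^+.$$

(This is trivial if $\lambda(R)=0$.) In the last term, $\mu_n(R)\ge\mu_n(R')$ and

$$a\lambda(R)\le M\lambda(R\setminus R')+\int_{R'}g\le M\lambda(R\setminus R')+\int_R|f-g|+\mu(R').$$

Using (5), we obtain

$$\int_R(f-f_n)^+\le2\int_R|f-g|+(1+M)\eta\lambda(R)+Mc\,2^{-m}+\big(\mu(R')-\mu_n(R')\big)^+.\tag{8}$$

Now sum (8) over the good cells. They are disjoint, there are at most $s(n,K)$ of them, and their total volume is at most $V$. In particular, the tiles that make up the sets $R'$ form one of the families in Lemma 2, so the last terms add up to at most $W$. Outside the good cells we use $(f-f_n)^+\le f$, and that region has $\mu$-measure at most $\varepsilon+\mu(K\cap B_n(\delta))$. Hence, for every sample,

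$$\int(f-f_n)^+\le3\varepsilon+(1+M)V\eta+\mu(K\cap B_n(\delta))+\min\{1,\,Mc\,2^{-m}s(n,K)\}+W.\tag{9}$$

The truncation at $1$ is allowed because the left side is at most $1$.

For $n\ge\eta^{-2}$, let $m$ be the largest nonnegative integer with $2^m(m+1)^{d-1}\le\eta^2n$. We take the three random terms of (9) in order.

(I) The expectation of the first tends to zero by (A).

(II) We have $m\le\log_2n$ and $2^{m+1}(m+2)^{d-1}>\eta^2n$, so $2^{-m}=O\big((\log n)^{d-1}/n\big)$. By (B), the second term tends to zero in probability. It is bounded, so its expectation tends to zero.

(III) By Lemma 2, $EW\le\eta\sqrt V$.

Therefore

$$\limsup_{n\to\infty}E\int(f-f_n)^+\le3\varepsilon+\big((1+M)V+\sqrt V\big)\eta.$$

Neither $M$ nor $V$ depends on $\eta$. Let $\eta\to0$, then $\varepsilon\to0$, and apply (7). q.e.d.

The theorem of [2] is now proved. As a by-product, inequality (9) permits still more cells when $d>1$, if we assume full independence and replace the variance by the usual Chernoff bound.

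**Corollary 1:** *If $d>1$ and the observations are i.i.d., Theorem 1 remains true with* (B) *replaced by $s(n,K)=o_p(n/\log\log n)$.*

Proof: For large $n$, use (9) with the largest $m$ such that $2^m\le\eta^2n/(d\log\log n)$. Then $2^{-m}=O(\log\log n/n)$, so the conclusions of (I) and (II) still hold. Call an $m$-tile $T$ *sparse* if

$$\mu_n(T)<(1-\eta)\mu(T)-\eta2^{-m}.$$

Since $n\mu_n(T)$ is binomial and $1-e^{-\eta}\ge\eta(1-\eta)$, we have $Ee^{-\eta n\mu_n(T)}\le e^{-\eta(1-\eta)n\mu(T)}$. Markov's inequality gives

$$P(T\text{ is sparse})\le\exp(-\eta^2n2^{-m})\le(\log n)^{-d}.$$

A sparse tile contributes at most $\mu(T)$ to a sum defining $W$, and any other tile at most $\eta\mu(T)+\eta\lambda(T)$. The tiles in each such sum are disjoint, so $W\le\eta(1+V)+\sum_{T\text{ sparse}}\mu(T)$. Hence

$$EW\le\eta(1+V)+(m+1)^{d-1}(\log n)^{-d}=\eta(1+V)+o(1).$$

Use this in place of (III) and conclude as before. q.e.d.

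We close with the limits of the argument. It concerns convergence in mean for rectangular cells, the setting of [2], whereas the method of [5] also gives almost sure convergence and handles other shapes. We do not know whether $o_p(n)$ rectangular cells always suffice when $d>1$.
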